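\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\IS}{\mathsf{IS4}}
\newcommand{\IKf}{\mathsf{IK4}}
\newcommand{\lab}{\mathsf{labIS4^s}}
\newcommand{\imp}{\supset}
\newcommand{\dia}{\Diamond}
\newcommand{\inp}[2]{#1{:}#2^{\bullet}}
\newcommand{\out}[2]{#1{:}#2^{\circ}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\M}{\mathfrak{M}}

\title{Lower bounds for layers and loops in\\ intuitionistic modal logic IS4 (and IK4)}
\author{Claude}
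\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girlando, Kuznets, Marin and Stra\ss burger search for proofs in $\IS$ with loop rules, which fold chains of labels into clusters that are later unfolded. We show that unfolding has a non-elementary cost in depth. There are theorems of length $O(n)$ that have a proof with one loop and layers of height at most $n+3$, while in the cut-free labelled calculus all their proofs reach a depth of at least a tower of $n$ twos. There are also non-theorems of length $O(n)$ all of whose countermodels contain a chain of $2^{2^n}$ clusters. Both bounds hold for $\IKf$ too. Finally, two small formulas show that the search algorithm for $\IS$, as stated in arXiv:2609.24922, does not always terminate and can prove a non-theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we give lower bounds on how deep proofs and countermodels must be in the intuitionistic modal logics $\IS$ and $\IKf$.

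Our starting point is the procedure of Girlando, Kuznets, Marin and Stra\ss burger~\cite{GKMS}, which revises~\cite{LICS} after a counterexample by Kurucz. Its sequents consist of \emph{layers}, each a tree of clusters. \emph{Loop rules} restrain the layers by folding chains of labels into clusters. A countermodel is read off a folded sequent, and an ordinary proof is recovered by unfolding. No explicit bound is given on the height of the layers, before or after unfolding. One might hope for a small one: polynomial depth suffices for classical $\mathsf{S4}$~\cite{Ladner}, and the modal depth of the formula suffices for $\mathsf{IK}$~\cite{Simpson}. We rule this out. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\begin{theorem}[Depth of proofs]\label{thm:proofs}
For every $n\ge1$ there is a theorem $F_n$ of\/ $\IS$, of length $O(n)$ and modal depth~$2$, with the following properties.
\begin{enumerate}
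\item[(i)] $F_n$ has a proof with the macro-rules of~\cite{GKMS} and a single $\dia$-loop, in which all layers have height at most $n+3$.
\item[(ii)] Every proof of $F_n$ in the cut-free calculus $\lab$ contains a label of depth at least $\tow(n)$. In particular, every loop-free proof with macro-rules contains a layer of height greater than $\tow(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Height of countermodels]\label{thm:models}
For every $n\ge1$ there is a non-theorem $G_n$ of\/ $\IS$, of length $O(n)$ and modal depth~$2$, such that every countermodel of $G_n$, finite or not, contains an $R$-chain of $2^{2^n}$ distinct clusters.
\end{theorem}

Both theorems also hold for $\IKf$. By the first, removing one loop can raise the height of layers from linear to non-elementary. Its proof also shows that a loop rule which preserves refutability may have to leave non-elementarily many repetitions unfolded (Corollary~\ref{cor:fold}). The second constrains every procedure that produces countermodels. We do not prove matching upper bounds, and the first theorem says nothing about proofs with cut.

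The loop rules of~\cite{GKMS} fold at the first repetition. They are not meant to preserve refutability, only to be eliminable from complete proofs. This turns out to fail, and so does termination.

\begin{theorem}[Two counterexamples]\label{thm:counter}
The proof search algorithm for $\IS$, as stated in \cite[Algorithm~3.50]{GKMS}, does not terminate on
\[\neg\bigl(b\wedge\Box(\neg\neg a\wedge\dia b\wedge\dia c)\bigr).\]
It also declares provable a formula that has a countermodel with six worlds. That formula has a proof with macro-rules in which the only loop rule used is the leaf loop.
\end{theorem}

Thus Theorems 5.13 (termination), 7.20 (loop elimination) and 7.21 (soundness) of~\cite{GKMS} do not hold as stated. This does not put decidability or the finite model property in doubt. For $\IKf$ they have independent proofs by Piazza~\cite{Piazza} and Fern\'andez-Duque~\cite{FD}, respectively. They pass to $\IS$ by reading $\Box A$ as $A\wedge\Box A$ and $\dia A$ as $A\vee\dia A$. These works and~\cite{GKMS} all rely on Kruskal's theorem. We know of no earlier lower bounds of the kind above.

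Two of our tools are borrowed. Nested counters go back to Stockmeyer~\cite{Stockmeyer}, and were encoded in trees for products of modal logics by G\"oller, Jung and Lohrey~\cite{GJL}. Reading intuitionistic proof search as an automaton that irrevocably marks a growing tree is due to Schubert, Urzyczyn and Walukiewicz-Chrz\k{a}szcz~\cite{SUW}, who also built such counters, for a restricted form of positive quantification. Those works bound running time or size. Here the counters are used to force depth.

\bigskip
\textbf{Organisation.}
Section~\ref{sec:prelim} recalls the logic and its proof systems. In Section~\ref{sec:automata} we introduce automata and translate them into formulas, and in Section~\ref{sec:counting} we build an automaton that counts to a tower. Sections~\ref{sec:proofs}, \ref{sec:models} and~\ref{sec:counter} prove the three theorems. The last of these sections depends only on Section~\ref{sec:prelim}. Finally, Section~\ref{sec:IK4} treats $\IKf$.

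\section{Preliminaries}\label{sec:prelim}

\subsection{Models and their height}

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\imp,\Box,\dia$, and $\neg A$ stands for $A\imp\bot$. In the length of a formula, each occurrence of an atom counts as one symbol. A \defn{model} has a set of worlds, a preorder $\le$ along which atoms persist, and a relation $R$, subject to two conditions:
\begin{itemize}
\item[(fc)] if $xRy$ and $x\le z$, then $y\le u$ and $zRu$ for some $u$;
\item[(bc)] if $xRy$ and $y\le z$, then $x\le u$ and $uRz$ for some $u$.
\end{itemize}
The propositional connectives are read intuitionistically along $\le$. Further, $x\Vdash\dia A$ iff $y\Vdash A$ for some $y$ with $xRy$, and $x\Vdash\Box A$ iff $z\Vdash A$ whenever $x\le u$ and $uRz$. All formulas persist along $\le$.

The logic $\IKf$ consists of the formulas valid when $R$ is transitive, and $\IS$ of those valid when $R$ is also reflexive. Until Section~\ref{sec:IK4} we assume both properties. A \defn{cluster} is a maximal set of mutually $R$-related worlds. If $x\le y$, we call $y$ a \defn{future} of $x$, and if $xRy$, we say that $x$ \defn{sees} $y$.

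\subsection{The proof system}

A \defn{sequent} is a finite set of relational atoms $xRy$ and $x\le y$, input formulas $\inp xA$, and output formulas $\out xA$. It is \defn{axiomatic} if it contains some $\inp x\bot$, or both $\inp xa$ and $\out xa$ for an atom~$a$. A \defn{refutation} of a sequent maps its labels to worlds of a model so that the relational atoms and inputs are true and the outputs false.

The rules of $\lab$ \cite{MMS}, \cite[Figure~2]{GKMS}, read bottom-up, only add to a sequent. The \defn{local rules} are the classical rules for $\wedge$ and $\vee$, together with the following three:
\begin{itemize}
\item $\imp^\bullet$ branches on $\inp x{A\imp B}$ into a premise with $\out xA$ and a premise with $\inp xB$;
\item $\Box^\bullet$ adds $\inp yA$ given $\inp x{\Box A}$ and $xRy$;
\item $\dia^\circ$ adds $\out yA$ given $\out x{\dia A}$ and $xRy$.
\end{itemize}
Further rules close $R$ and $\le$ under reflexivity and transitivity, and copy inputs along $\le$. The remaining five rules create labels. The last column defines the \defn{depth} $d$ of each fresh label; all other labels have depth~$0$.
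\[
\begin{array}{llll}
\text{rule}&\text{given}&\text{adds}&\text{depth}\\\hline
\imp^\circ&\out x{A\imp B}&x\le z,\ \inp zA,\ \out zB&d(z)=d(x)\\
\Box^\circ&\out x{\Box A}&x\le u,\ uRz,\ \out zA&d(u)=d(x),\ d(z)=d(x)+1\\
\dia^\bullet&\inp x{\dia A}&xRy,\ \inp yA&d(y)=d(x)+1\\
\mathsf{fc}&xRy,\ x\le z&y\le u,\ zRu&d(u)=d(y)\\
\mathsf{bc}&xRy,\ y\le z&x\le u,\ uRz&d(u)=d(x)
\end{array}
\]
A proof of $F$ is a derivation of $\out rF$ whose leaves are axiomatic. The calculus proves exactly the theorems of $\IS$. Every rule is sound: a refutation of its conclusion extends to a refutation of one of its premises.

\subsection{Layers, liftings, loops}

The search in~\cite{GKMS} works with \defn{nice} sequents. These satisfy the conditions on models, and their inputs persist along $\le$. Their $R$-connected components, the \defn{layers}, form a tree under $\le$, whose leaves are the \defn{top} layers. Each layer is a tree of clusters, and its \defn{height} is the number of clusters on a longest branch.

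The \defn{macro-rules} are the local rules, the rule $\dia^\bullet$ followed by closure under reflexivity and transitivity, and two \defn{liftings}. Lifting an output formula at $x$ creates a new layer. It is a copy of the layer of $x$ with its input formulas only, each label being a future of its original. The copy is then modified as follows.
\begin{itemize}
\item For $\out x{\Box A}$, the copy of $x$ gets a fresh child with output $A$.
\item For $\out x{A\imp B}$, if $\{x\}$ is a cluster, the copy of $x$ gets input $A$ and output $B$.
\item For $\out x{A\imp B}$, if $x$ lies in a larger cluster $C$, then $C$ is replaced by three consecutive clusters: a copy of $C$, a single copy of $x$ with input $A$ and output $B$, and another copy of $C$.
\end{itemize}
The label receiving the output is the \defn{suricata} of the new layer. We let copies keep the names of their originals. Outside Section~\ref{sec:counter}, liftings are used as inference rules, with no requirement that the sequent be saturated first.

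If all clusters are singletons, the macro-rules are derivable in $\lab$ \cite[Lemmas 3.3, 3.5, 3.22]{GKMS}: one copies the layer edge by edge with $\mathsf{fc}$ and $\mathsf{bc}$. The depth of a label is then its distance from the root of its layer.

Two labels are \defn{equivalent} if they carry the same formulas. The \defn{$\dia$-loop} applies to distinct equivalent labels $xRy$ of a top layer that carry an input $\dia$-formula, provided that no label from $x$ to $y$ is a proper future. It makes the labels from $x$ to $y$ into a cluster and identifies $y$ with $x$.

\subsection{Why is depth hard to force?}

Because inputs persist, a formula can put a mark on a label but cannot erase it or test for its absence. What a lifting does forget is the position of the output formula. We use this position as the head of an automaton.

Two problems arise. First, comparing two labels requires marking them, and these marks would spoil the next comparison. We use a disjunction to confine each comparison to a side branch of the proof, in which the calling automaton is switched off. Second, a large counter makes a proof large but not deep. We therefore let the automaton build only one number at each node of a chain, and make it move towards the root before it builds the next.

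\section{Automata as Formulas}\label{sec:automata}

\subsection{Marked trees and runs}

A \defn{tree} is a finite rooted tree whose nodes carry finite sets of atoms, called \defn{marks}. We write $xRy$ if $y$ is $x$ or a descendant of $x$, and $T+x{:}m$ for $T$ with the mark $m$ added at $x$.

\begin{definition}[Automaton]
An \defn{automaton} has finitely many states, some of them final, each with a \defn{rank} in $\mathbb N$. It has finitely many transitions $(q,\iota,p)$, where $q$ and $p$ are states of equal rank and $\iota$ is an instruction. A transition leads from the configuration $(T,x,q)$ to $(T',y,p)$ as in the following table, where $T'=T$ and $y=x$ unless stated otherwise.
\[
\begin{array}{lll}
\iota&\text{step}&\text{axiom}\\\hline
\ins{skip}&\text{no condition}&\Box(p\imp q)\\
\ins{test}\ m&x\text{ has the mark }m&\Box((m\wedge p)\imp q)\\
\ins{under}\ m&\text{some $z$ with $zRx$ has the mark $m$}&\Box(m\imp\Box(p\imp q))\\
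\ins{up}&\text{any $y$ with $yRx$}&\Box(p\imp\Box q)\\
\ins{down}&\text{any $y$ with $xRy$}&\Box(\dia p\imp q)\\
\ins{goto}&\text{any }y&\dia p\imp\Box q\\
\ins{put}\ m&T'=T+x{:}m&\Box((m\imp p)\imp q)\\
\ins{new}\ m&\text{$y$ is a new child of $x$, marked $m$ only}&\Box(\Box(m\imp p)\imp q)\\
\ins{jump}\ e&\text{any $y$ such that $e$ accepts $(x,y)$}&\text{see below}
\end{array}
\]
A configuration is \defn{accepting} if some run leads from it to a final state. In a jump, $e$ is a state whose rank $j$ is smaller than that of $q$. There are two reserved marks $l_j,r_j$ for each rank, the \defn{pebbles}, and $e$ \defn{accepts} $(x,y)$ in $T$ if $(T+x{:}l_j+y{:}r_j,\,y,\,e)$ is accepting. This is well defined by induction on rank. A jump itself leaves $T$ unchanged.
\end{definition}

The \defn{flags} of an automaton are the pebbles and the marks in its $\ins{put}$ instructions. Its \defn{sorts} are the marks in its $\ins{new}$ instructions. We require that no mark is both. No instruction tests for absence, so acceptance is preserved when marks or leaves are added to the tree.

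\begin{construction}[The formula of an automaton]
We regard states as atoms. For each jump $\tau=(q,\ins{jump}\ e,p)$, where $q$ has rank $i$ and $e$ has rank $j$, we take fresh atoms $\alpha_\tau,\beta_\tau$, an atom $d_i$ depending only on $i$, and four axioms:
\[
\begin{array}{ll@{\qquad}ll}
\text{(J1)}&\Box\bigl(p\imp(\alpha_\tau\vee d_i)\bigr)&\text{(J2)}&\dia d_i\imp\Box q\\[.5ex]
\text{(J3)}&\Box\bigl((l_j\imp\beta_\tau)\imp q\bigr)&\text{(J4)}&\dia\bigl(\alpha_\tau\wedge(r_j\imp e)\bigr)\imp\Box\beta_\tau .
\end{array}
\]
The formula $\Theta$ is the conjunction of the axioms of all transitions and of $\Box q$ for each final state $q$. It has modal depth at most $2$, and its length is linear in the size of the automaton.
\end{construction}

A state is meant to be true where it accepts. The atom $d_i$ says that rank $i$ is switched off, and $\alpha_\tau$ remembers where $p$ accepted before that happened.

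\subsection{Derivations from runs}

\begin{definition}[Display]
A nice sequent \defn{displays} $(T,x,q)$ if some top layer contains a label $o$ with $\inp o\Theta$, and there is a map $h$ from $T$ to that layer such that
\begin{itemize}
\item $oRh(y)$ for all $y$, and $h(y)Rh(z)$ whenever $yRz$;
\item $h(y)$ carries the marks of $y$ as inputs, and $h(x)$ carries the output $q$.
\end{itemize}
The map $h$ need not be injective. A model \defn{realises} $(T,x,q)$ if it has a world $o$ and a map $h$ with the same properties, where inputs are read as true and outputs as false.
\end{definition}

\begin{lemma}\label{lem:derive}
Let $\mathcal G$ display a configuration via $h$, and fix a run from that configuration, together with runs that justify its jumps. Suppose that these runs put no flag on a node that $h$ sends to a non-singleton cluster. Then $\mathcal G$ has a derivation by macro-rules in which one premise displays the last configuration of the run and all others are axiomatic. If the run ends in a final state, $\mathcal G$ has a proof. The layers created are copies of the displaying layer, extended by one leaf for each $\ins{new}$ step.
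\end{lemma}

\begin{proof}
We use induction on the rank, and then on the length of the run. A final state is closed by its axiom. Consider a step from $(T,x,q)$ to $(T',y,p)$, and write $x,y$ also for their images under $h$. As $o$ sees all these labels, the body of a boxed axiom can be instantiated at any of them.

Suppose the step is not a jump. Instantiate its axiom at $x$, except that for $\ins{up}$ we use $y$, for $\ins{under}$ we use the marked ancestor, and for $\ins{goto}$ we use $o$. Apply $\imp^\bullet$ and $\Box^\bullet$. Each premise with $\inp xq$, or with an output $m$ that was tested for, is axiomatic. The remaining premise has one of the following outputs.
\begin{itemize}
\item It has $\out yp$, possibly after $\wedge^\circ$ or $\dia^\circ$. Then we are done.
\item It has $\out x{m\imp p}$. We lift this formula.
\item It has $\out x{\Box(m\imp p)}$. We lift this formula, and then lift $m\imp p$ at the fresh child.
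\end{itemize}
All liftings of implications take place at singleton clusters, so the new top layer displays $(T',y,p)$.

For a jump, instantiate (J1) at $y$. This gives three premises. The one with $\out yp$ displays $(T,y,p)$. The one with $\inp y{d_i}$ is closed by (J2). In the one with $\inp y{\alpha_\tau}$, use (J3) at $x$ and lift $l_j\imp\beta_\tau$, obtaining $\inp x{l_j}$ and $\out x{\beta_\tau}$. Then use (J4), apply $\dia^\circ$ towards $y$, and lift $r_j\imp e$. All side premises close at once. The remaining one displays $(T+x{:}l_j+y{:}r_j,y,e)$, and has a proof by the induction hypothesis for rank $j$.
\end{proof}

\begin{corollary}\label{cor:realise}
A model that realises a configuration realises every configuration reachable from it. No model realises an accepting configuration.
\end{corollary}

\begin{proof}
Take the one-layer sequent that displays the configuration on a copy of its tree under a new root $o$. The model refutes it, and all its clusters are singletons. Apply Lemma~\ref{lem:derive} and the soundness of the rules.
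\end{proof}

\subsection{Models from automata}

We write $T\sqsubseteq T'$ if $T'$ arises from $T$ by repeatedly adding a flag to a node, or adding a leaf marked with a sort. Nodes are taken from a fixed countable set.

\begin{construction}[The model $\M(T_0)$]\label{con:model}
Fix an automaton and a tree $T_0$. A \defn{stage} $L$ consists of a tree $T\sqsupseteq T_0$, a number $k$, and some sets of nodes. Ranks below $k$, and their states, are \defn{live}; the others are \defn{dead}. There is one arbitrary set of nodes $X_\tau$ for each jump $\tau$ whose source is dead.

The worlds are the pairs $(L,x)$ with $x$ a node of $T$. For $\tau=(q,\ins{jump}\ e,p)$ with $e$ of rank $j$, the atoms at $(L,x)$ are evaluated as follows:
\begin{itemize}
\item a mark is true iff $x$ has it;
\item a state $q'$ is true iff it is dead or $(T,x,q')$ is accepting;
\item $d_i$ is true iff rank $i$ is dead;
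\item $\alpha_\tau$ is true iff either $q$ is live and $(T,x,p)$ is accepting, or $q$ is dead and $x\in X_\tau$;
\item $\beta_\tau$ is true iff $e$ is dead, or $(T+y{:}r_j,y,e)$ is accepting for some $y$ with $\alpha_\tau$ true at $(L,y)$.
\end{itemize}
For a stage $L'$ with tree $T'$ and number $k'$, let $L\le L'$ iff $T\sqsubseteq T'$, $k'\le k$, and for every node $x$ of $T$, each atom true at $(L,x)$ is true at $(L',x)$. We put $(L,x)\le(L',x)$ iff $L\le L'$, and $(L,x)R(L,y)$ iff $xRy$. No other worlds are related. We write $L_0$ for a stage with tree $T_0$ in which all ranks are live.
\end{construction}

\begin{lemma}\label{lem:model}
$\M(T_0)$ is a model, and $\Theta$ is true at all its worlds. A state $q$ is true at $(L_0,x)$ iff $(T_0,x,q)$ is accepting.
\end{lemma}

\begin{proof}
Conditions (fc) and (bc) hold because a later stage contains all nodes and edges of an earlier one. The last claim holds by definition.

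Given a stage $L$ with tree $T$ and number $k$, and given $T'\sqsupseteq T$ and $k'\le k$, let $L[T',k']$ be the stage in which each $X_\tau$ is the set of nodes where $\alpha_\tau$ is true in $L$. Acceptance is monotone, so $L\le L[T',k']$.

The axioms for final states are clear. For the others, it suffices to show that in each stage the antecedent implies the consequent. Antecedents persist, so a boxed consequent need only be checked within the same stage.

An axiom of a non-jump transition is trivial if $q$ is dead, so let $q$ and $p$ be live. For $\ins{put}$ and $\ins{new}$, let $T'$ be the tree after the step. The antecedent makes $p$ true at the relevant node of $L[T',k]$. So $p$ accepts there, and $q$ accepts in $T$. The other instructions are immediate from the definition of acceptance, as are (J1) and (J2).

For (J4), let $\alpha_\tau$ and $r_j\imp e$ be true at $(L,y)$. If $e$ is live, then passing to $L[T+y{:}r_j,k]$ shows that $(T+y{:}r_j,y,e)$ is accepting. So $\beta_\tau$ is true throughout $L$, whether $e$ is live or dead.

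For (J3), let $q$ be live and let $l_j\imp\beta_\tau$ be true at $(L,x)$. Then $\beta_\tau$ is true in $L[T+x{:}l_j,\,j+1]$. In that stage $e$ is live and $q$ is dead, and $X_\tau$ is the set of nodes $y$ for which $(T,y,p)$ is accepting. Hence for one such $y$ the configuration $(T+x{:}l_j+y{:}r_j,y,e)$ is accepting. So the jump from $x$ to $y$ is allowed in $T$, and $(T,x,q)$ is accepting.
\end{proof}

\section{Counting to a Tower}\label{sec:counting}

Fix $n\ge1$. Let $t_0=2^n$ and $t_{k+1}=2^{t_k}$, and put $t=t_n$. Then $t\ge\tow(n)$ and $t\ge4$. We describe automata as nondeterministic programs, in which a failed test aborts the run.

\subsection{Values and comparisons}

We use sorts $c_0,\dots,c_n$, flags $z_i^0,z_i^1$ for $i<n$, and flags $f^0,f^1$. A \defn{$k$-node} is a node marked $c_k$. We write $u_i$ for the $i$th binary digit of $u$, starting from the least significant.

\begin{definition}[Values]
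A node has the \defn{$0$-value} $u<t_0$ if it is marked $z_i^{u_i}$ for all $i<n$. A node $x$ has the \defn{$(k+1)$-value} $u<t_{k+1}$ if, for each $i<t_k$, it sees a $k$-node that has the $k$-value $i$ and is marked $f^{u_i}$.
\end{definition}

A node can have no value or several. We need four relations between numbers $u,v<t_k$:
\[
\ins{eq}\colon u=v,\qquad \ins{succ}\colon v=u+1,\qquad \ins{min}\colon u=v=0,\qquad \ins{max}\colon u=v=t_k-1 .
\]
Each such relation $\rho$ is recognised by a fixed finite word automaton $D_\rho$ that reads the pairs $(u_0,v_0),(u_1,v_1),\dots$

\begin{construction}[Comparisons]
For each $\rho$ and each $k\le n$ we define a program with initial state $e_k^\rho$, of rank $k$. It keeps the state of $D_\rho$ in its control, and accepts if $D_\rho$ accepts at the end.

The program $e_0^\rho$ works through $i=0,\dots,n-1$. For each $i$, it goes to a node marked $l_0$ and tests for $z_i^0$ or $z_i^1$, does the same at a node marked $r_0$, and feeds the two digits to $D_\rho$.

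The program $e_{k+1}^\rho$ begins with $\ins{goto}$. It then performs two or more rounds, guessing which is the last:
\begin{enumerate}
\item $\ins{test}\ c_k$; $\ins{under}\ l_{k+1}$; test for $f^0$ or $f^1$.
\item $\ins{jump}\ e_k^{\ins{min}}$ in the first round, $\ins{jump}\ e_k^{\ins{max}}$ in the last, and $\ins{jump}\ e_k^{\ins{eq}}$ in the others.
\item $\ins{test}\ c_k$; $\ins{under}\ r_{k+1}$; test for $f^0$ or $f^1$; feed the two digits found to $D_\rho$.
\item Unless this is the last round, $\ins{jump}\ e_k^{\ins{succ}}$.
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] If $x$ and $y$ have $k$-values related by $\rho$, then $e_k^\rho$ accepts $(x,y)$.
\item[(b)] The converse holds in every tree that has no pebbles of rank at most $k$ and in which, for all $j<k$, each $j$-node has at most one $j$-value.
\end{enumerate}
\end{lemma}

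\begin{proof}
Both claims are clear for $k=0$. For (a) at $k+1$, visit in round $i$ the two $k$-nodes of value $i$ that witness the values of $x$ and $y$.

For (b) at $k+1$, an accepting run visits $k$-nodes $x_0,y_0,\dots,x_m,y_m$, where $x$ sees each $x_i$ and $y$ sees each $y_i$. By the induction hypothesis and the uniqueness of $k$-values, $x_i$ and $y_i$ have value $i$, and $m=t_k-1$. So the digits that were read form $(k+1)$-values of $x$ and $y$, and $D_\rho$ has checked that they are related by $\rho$.
\end{proof}

\subsection{One number at each node}

For $k<n$, let $e_k^{\ins{next}}$ be the rank-$k$ program
\[
\ins{up};\ \ \ins{test}\ c_{k+1};\ \ \ins{down};\ \ \ins{test}\ l_k;\ \ \text{continue as }e_k^{\ins{succ}} .
\]
It is the successor test, restricted to two nodes under a common $(k+1)$-node. All remaining programs have rank $n+1$.

\begin{construction}[The automaton $\mathcal A_n$]
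The procedure $\Fill_0$ puts one of $z_i^0,z_i^1$ on the current node, for each $i<n$. The procedure $\Fill_{k+1}$ has three phases:
\begin{enumerate}
\item Any number of times: $\ins{new}\ c_k$; $\Fill_k$; $\ins{up}$; $\ins{test}\ c_{k+1}$.
\item $\ins{down}$; $\ins{test}\ c_k$; put $f^0$ or $f^1$. Then, any number of times: $\ins{jump}\ e_k^{\ins{next}}$; $\ins{test}\ c_k$; put $f^0$ or $f^1$.
\item $\ins{up}$; $\ins{test}\ c_{k+1}$.
\end{enumerate}
The main program uses two further marks $s_0,s_1$, which it only tests. From its initial state $q_0$ it executes $\ins{test}\ s_0$; $\ins{new}\ c_n$; $\Fill_n$. It then chooses one of two continuations.
\begin{itemize}
\item \emph{Retreat:} $\ins{up}$; $\ins{test}\ s_1$; $\ins{up}$; return to $q_0$.
\item \emph{Count:} $\ins{jump}\ e_n^{\ins{min}}$; $\ins{test}\ c_n$. Then, any number of times: $\ins{jump}\ e_n^{\ins{succ}}$; $\ins{test}\ c_n$. Finally, $\ins{jump}\ e_n^{\ins{max}}$ and accept.
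\end{itemize}
Each $\Fill_k$ is called from just one place, so $\mathcal A_n$ has size $O(n)$. We write $\Theta_n$ for its formula.
\end{construction}

Let $C_N$ be the chain with nodes $0,\dots,2N-1$ and root $0$, in which node $i$ has the single mark $s_{i\bmod 2}$.

\begin{lemma}[Threshold]\label{lem:threshold}
\begin{enumerate}
\item[(a)] The configuration $(C_t,2t-2,q_0)$ is accepting. There is an accepting run that puts flags and pebbles only on nodes it has created, and creates nodes at most $n+1$ steps below $C_t$.
\item[(b)] Let $T$ be a tree without pebbles and without the marks $c_0,\dots,c_n$, in which no node has both $s_0$ and $s_1$. If $(T,x,q_0)$ is accepting, then $T$ has at least $t$ nodes marked $s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction on $k$, the procedure $\Fill_k$ can give a fresh $k$-node any prescribed $k$-value. Indeed, $\Fill_{k+1}$ creates children of values $0,\dots,t_k-1$, and then visits them in this order to put the required digits. The main program creates $n$-nodes of values $t-1,\dots,1,0$ under the nodes $2t-2,\dots,2,0$, and then counts through them.

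(b) Consider an accepting run. The ancestors of a $k$-node are nodes of $T$ and exactly one $j$-node for each $j$ with $k<j\le n$. So the tests in $\Fill_{k+1}$ and $e_k^{\ins{next}}$ confine a call of $\Fill_{k+1}$ at a node $y$ to the subtree of $y$, and make it end at $y$. Once the call at $y$ has ended, neither the flags $z_i^0,z_i^1$ of $y$ nor anything strictly below $y$ changes. Its values are therefore fixed from then on.

We claim that no $k$-node ever has two $k$-values. This is clear for $k=0$. Otherwise consider the first violation, at a $(k+1)$-node $y$. All flags $f^0,f^1$ on the children of $y$ were put in phase~2 of the call at $y$. Lemma~\ref{lem:compare}(b) applies to every jump made so far, so the values of the children visited in that phase increase strictly. Hence, for each $i$, at most one such flag was put on a child of value $i$. So $y$ has at most one value, a contradiction.

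By Lemma~\ref{lem:compare}(b) again, the final count visits $n$-nodes of all the values $0,\dots,t-1$. So at least $t$ different $n$-nodes were created. Each was attached to a node of $T$ marked $s_0$. The retreat passes through a node marked $s_1$, so each of these nodes is a proper ancestor of the previous one. They are therefore distinct.
\end{proof}

\section{The Depth of Proofs}\label{sec:proofs}

Let $\gamma_0=s_0\imp\dia s_1$ and $\gamma_1=s_1\imp\dia s_0$, and define
\[
F_n\;=\;\bigl(\Box\gamma_0\wedge\Box\gamma_1\wedge\dia s_0\wedge\Theta_n\bigr)\imp\dia q_0 .
\]
This formula has length $O(n)$ and modal depth $2$. Theorem~\ref{thm:proofs} follows from the next two lemmas, since $2t-3\ge t\ge\tow(n)$.

\begin{lemma}
$F_n$ is a theorem of\/ $\IS$. It has a proof with macro-rules and one $\dia$-loop in which all layers have height at most $n+3$.
\end{lemma}

\begin{proof}
Lift $F_n$, and call the new label $o$. Using $\dia s_0$, $\gamma_0$ and $\gamma_1$, create a chain $x_0,x_1,x_2,\dots$ under $o$ with inputs $s_0,s_1,s_0,\dots$ The side premises of $\imp^\bullet$ are axiomatic. If we create $2t$ labels and apply $\dia^\circ$, the sequent displays $(C_t,2t-2,q_0)$. Lemmas~\ref{lem:derive} and~\ref{lem:threshold}(a) now give a loop-free proof. So $F_n$ is a theorem.

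Alternatively, stop at $x_2$ and apply $\gamma_0$ there. Then $x_0$ and $x_2$ both carry exactly the inputs $s_0$, $\gamma_0$ and $\dia s_1$. The $\dia$-loop produces the cluster $\{x_0,x_1\}$. After $\dia^\circ$, the sequent displays $(C_t,2t-2,q_0)$ via $h(i)=x_{i\bmod2}$. The run of Lemma~\ref{lem:threshold}(a) puts no flag on $C_t$, so Lemma~\ref{lem:derive} applies again. A branch of a layer now consists of $o$, the cluster, and at most $n+1$ further labels. Before the loop, the height was $4\le n+3$.
\end{proof}

\begin{lemma}
Every proof of $F_n$ in $\lab$ contains a label of depth at least $2t-3$.
\end{lemma}

\begin{proof}
Let $N=t-1$, and consider the model $\M(C_N)$ for $\mathcal A_n$. Call the nodes of $C_N$ \emph{old}. The marks $s_0,s_1$ are neither flags nor sorts of $\mathcal A_n$. So in every stage they occur only on old nodes. Moreover, old nodes carry no sort, and only old nodes see old nodes. It follows that $\gamma_0$ is true at all worlds, and $\gamma_1$ is true at all worlds whose node is not $2N-1$.

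Write $A^\flat$ for $A$ with $\Box\gamma_1$ replaced by $\bot\imp\bot$. By Lemmas~\ref{lem:model} and~\ref{lem:threshold}(b), the formula $F_n^\flat$ is false at $w_0=(L_0,0)$.

Suppose that a proof of $F_n$ has only labels of depth less than $2N-1=2t-3$. Call a map from the labels of a sequent to worlds \emph{tame} if
\begin{itemize}
\item it satisfies the relational atoms;
\item it makes $A^\flat$ true for each input $A$ and false for each output $A$;
\item whenever it sends a label $x$ to an old node $i$, we have $i\le d(x)$.
\end{itemize}
The endsequent has the tame map $r\mapsto w_0$, and an axiomatic sequent has none. It remains to show that a tame map for the conclusion of a rule extends to one of its premises.
\begin{itemize}
\item For the rules without fresh labels this is ordinary soundness, with one exception. The formula $\Box\gamma_1$, which occurs only as an input, may be used to add $\inp y{\gamma_1}$. As $d(y)<2N-1$, the label $y$ is not sent to the node $2N-1$, so $\gamma_1$ is true there. (If a reflexivity rule mentions a new label, we send it to $w_0$.)
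\item Consider the fresh label of $\imp^\circ$, $\mathsf{fc}$ or $\mathsf{bc}$, or the label $u$ of $\Box^\circ$. It is sent to a future of the world of the label whose depth it inherits. Futures have the same node, so tameness is preserved.
\item The only output $\Box$-formulas have the form $\Box(m\imp p)$ with $m$ a sort. A world at which $m\imp p$ is false has a future marked $m$, so its node is not old. This takes care of the label $z$ of $\Box^\circ$.
\item The only input $\dia$-formulas are $\dia s_0$ and $\dia s_1$. If one of them is true at the world of $x$, that world has an old node $i\le d(x)$. One of the nodes $i$ and $i+1$ of the same stage is then a witness, and we send the fresh label of $\dia^\bullet$ there.
\end{itemize}
So some leaf of the proof has a tame map, a contradiction.
\end{proof}

The same automaton limits every loop rule that preserves refutability. Let $\mathcal U_N$ be the one-layer sequent with $\inp o{\Theta_n}$, $\out o{\dia q_0}$ and a copy of $C_N$ under $o$, whose marks are inputs.

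\begin{corollary}[No early folding]\label{cor:fold}
$\mathcal U_N$ has a refutation iff $N<t$. For every $N$, adding a single atom $jRi$ with $0\le i<j<2N$ gives a sequent with no refutation.
\end{corollary}

\begin{proof}
For $N<t$, use the stage $L_0$ of $\M(C_N)$ and send $o$ to $(L_0,0)$. If $N\ge t$, a refutation would realise $(C_t,2t-2,q_0)$. So would a refutation with $jRi$, since it sends $i$ and $i+1$ to one cluster, into which $C_t$ can be mapped. Both contradict Corollary~\ref{cor:realise}.
\end{proof}

So the chain of $\mathcal U_{t-1}$ repeats the same two labels $t-1$ times, and yet no part of it can be folded soundly.

\section{The Height of Countermodels}\label{sec:models}

We now force a chain that is long and on which $\mathcal A_n$ still fails. By Lemma~\ref{lem:threshold}(a), no part of it can then be a cluster. Let $K=2^n$. We add two sorts $b_0,b_1$, and call the $0$-value of a node with such a sort its \defn{type}.

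For $\delta\in\{-1,0,1\}$, let $g_\delta$ be the rank-$0$ program that executes $\ins{under}\ l_0$ and then compares digits as $e_0^\rho$ does, for the relation $v=u+\delta$. Thus $\ins{jump}\ g_\delta$ moves to a node seen by the current one, and adds $\delta$ to the type.

\begin{construction}[The automaton $\mathcal B_n$]
We extend $\mathcal A_n$ by the following program of rank $n+1$, with initial state $q_1$.
\begin{enumerate}
\item Any number of times: $\ins{new}\ b_0$ or $\ins{new}\ b_1$, followed by $\Fill_0$.
\item $\ins{goto}$; test for $z_0^0,\dots,z_{n-1}^0$; continue at line~4.
\item $\ins{jump}\ g_{1}$.
\item $\ins{test}\ b_0$; $\ins{put}\ s_0$; $\ins{jump}\ g_0$; $\ins{test}\ b_1$; $\ins{put}\ s_1$.
\item Choose one of the following:
\begin{enumerate}
\item $\ins{jump}\ g_{-1}$; test for $s_0$ or $s_1$; continue at line~3.
\item $\ins{jump}\ e_0^{\ins{eq}}$; test for $s_0$ or $s_1$; continue at line~3.
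\item $\ins{goto}$; continue in the state $q_0$ of $\mathcal A_n$.
\end{enumerate}
\end{enumerate}
Let $\Theta_n'$ be the formula of $\mathcal B_n$, and put $G_n=\Theta'_n\imp\Box q_1$.
\end{construction}

This formula has length $O(n)$ and modal depth $2$. Let $T_0$ be the tree with one unmarked node $x_0$. Theorem~\ref{thm:models} follows from the next two lemmas.

\begin{lemma}
$G_n$ is not a theorem of\/ $\IS$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:model}, it suffices to show that $(T_0,x_0,q_1)$ is not accepting. Line~1 builds a chain whose nodes, except $x_0$, each have one sort and one type. Each execution of line~4 marks two nodes of the same type. Choice 5(a) keeps this type for the next execution, and choice 5(b) increases it by one. Call the consecutive executions with type $j$ \emph{pass~$j$}. Pass $0$ has one execution.

Each execution in pass $j+1$ is preceded by a visit, at line~3, to a node of type $j$ marked $s_0$ or $s_1$. From the first such visit to the end of the pass, all jumps go away from the root. They do so strictly, since each changes the type or the sort. So the visited nodes are distinct. They were marked in pass $j$, and hence pass $j+1$ has at most twice as many executions as pass $j$.

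Altogether at most $\sum_{j<K}2^j<2^K\le t$ nodes get the mark $s_0$. No node gets both $s_0$ and $s_1$. By Lemma~\ref{lem:threshold}(b), choice 5(c) cannot lead to acceptance.
\end{proof}

\begin{lemma}
Every countermodel of $G_n$ has worlds $w_1Rw_2R\cdots Rw_{2^K}$ such that $w_{i+1}Rw_i$ holds for no $i$.
\end{lemma}

\begin{proof}
A countermodel realises $(T_0,x_0,q_1)$. Consider the following run. Line~1 creates one node for each non-empty binary word $v$ of length at most $K$, in lexicographic order with prefixes first. The node $v$ has type $|v|-1$, and its sort is $b_0$ or $b_1$ according to its last letter.

Pass $0$ marks the words $0$ and $1$. Pass $j+1$ visits the words $v$ of length $j+1$ in order, and marks $v0$ and $v1$ after each. This is possible because $v,v0,v1$ and the next word of length $j+1$ occur in this order in the chain. After pass $K-1$, the $2^K$ words of length $K$ are marked alternately $s_0$ and $s_1$. Let $(T,x,q)$ be the configuration then reached at line~5.

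By Corollary~\ref{cor:realise}, the model realises $(T,x,q)$, say via $h$. Let $w_1,\dots,w_{2^K}$ be the images of the words of length $K$. Suppose that $w_{i+1}Rw_i$. These two worlds then lie in one cluster, with $s_0$ true at one and $s_1$ at the other.

Let $T'$ be $T$ with a copy of $C_t$ attached under $x_0$. Extend $h$ by sending this copy alternately to the two worlds. Then the model realises $(T',x,q)$. But this configuration is accepting, by choice 5(c) and the run of Lemma~\ref{lem:threshold}(a). This contradicts Corollary~\ref{cor:realise}.
\end{proof}

\section{Two Counterexamples}\label{sec:counter}

\subsection{The search algorithm}

We recall what we need from \cite[Section~3]{GKMS}. The algorithm maintains a set of sequents and repeatedly picks a non-axiomatic one. It lifts \emph{every} output $\imp$- or $\Box$-formula that has no witness, unless the layer of that formula is simulated. It then applies four loop rules and a shrink rule for as long as they change the sequent. Finally it \defn{saturates}, applying the local rules, $\dia^\bullet$ and the $\dia$-loop exhaustively. It answers ``provable'' when all sequents are axiomatic, and ``not provable'' when the chosen sequent has nothing to lift.

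If a layer is \defn{simulated}, then every $R$-path in it is matched by an $R$-path of equivalent labels in one earlier layer \cite[Definition~3.24]{GKMS}. Here ``earlier'' refers to the order $\le$ on layers. The \defn{shrink} rule identifies equivalent labels that lie in one cluster or are immediate successors of one label.

Each of the four loop rules needs a \defn{suricata repetition} \cite[Definitions 3.36--3.41]{GKMS}. This means that the suricata $s'$ of the new layer is equivalent to the suricata $s$ of an earlier layer, and that \emph{some future of $s$ sees $s'$}. The two must come from the same kind of lifting, and for implications the subtree of $s$ must embed into that of $s'$. The earlier layer is always taken as it was just after its lifting. Given such a repetition, the rules act as follows.
\begin{itemize}
\item The $\Box$-loop and the $\imp$-loop make a cluster of the labels from a future of $s$ up to, but excluding, $s'$.
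\item The triangle loop requires a label with two futures in the new layer.
\item The \defn{leaf loop}, in the case of singleton clusters, takes a leaf $x$ of the earlier layer, its future $x'$, and a leaf $y\ne x'$ of the new layer. It requires that $y$ is equivalent to $x$ and not a future of it, that $x'Ry$, and that $x'Rs'Ry$ fails. It makes the labels from $x'$ to $y$ a cluster and identifies $y$ with $x'$.
\end{itemize}

\subsection{A search that does not stop}

\begin{proposition}
No run of the algorithm terminates on $\neg\bigl(b\wedge\Box(\neg\neg a\wedge\dia b\wedge\dia c)\bigr)$.
\end{proposition}

\begin{proof}
No atom ever occurs as an output. The only branching rule that applies is $\imp^\bullet$ on $\neg\neg a$, which adds either the input $\bot$ or the output $\neg a$. So every saturation leaves a non-axiomatic sequent, and the answer is never ``provable''.

We claim that, after the first lifting, every saturated non-axiomatic sequent has a top layer that is a chain of clusters
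\[
L_j\;=\;o,\ C,\ x_j,\ C,\ x_{j-1},\ \dots,\ C,\ x_1,\ C\qquad(j\ge0),
\]
whose earlier layers are $\{r\},L_0,\dots,L_{j-1}$. Here each $C$ consists of two labels, whose only atomic inputs are $b$ and $c$, respectively. Each $x_i$ is a singleton cluster with input $a$, and is the future of the suricata of $L_i$.

The first saturation creates a chain under $o$ with inputs $c,b,c$. The $\dia$-loop then identifies the third label with the first. This gives $L_0=o,C$.

Now consider $L_j$. It is not simulated. Indeed, $r$ is not equivalent to $o$. Also, $L_j$ has a path through $j$ labels with input $a$, separated by labels without it, and no $L_i$ with $i<j$ has such a path. The output $\neg a$ at a label of the \emph{first} cluster $C$ has no witness, so it is lifted. The resulting layer has the shape $L_{j+1}$, with suricata $x_{j+1}$.

This suricata is not a repetition. It is not equivalent to $o$, which lacks $a$. The other earlier suricatas have the unique futures $x_j,\dots,x_1$, and none of these sees $x_{j+1}$. So no loop rule applies to the new layer. Shrink does not apply either: the two labels of a cluster $C$ and a neighbouring $x_i$ are pairwise inequivalent. Every label sees the last cluster, so saturation adds no label. This proves the claim. It also shows that there is always something to lift, so the answer is never ``not provable''.
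\end{proof}

Here the suricata moves towards the root. The proof of \cite[Lemma~5.11]{GKMS} invokes the triangle loop in this situation, but the required suricata repetition does not exist.

\subsection{A loop that cannot be unfolded}

Let
\begin{align*}
B&=\dia\bigl(u\wedge\Box(a\imp\Box\neg u)\bigr),&
E&=(s\wedge\dia u)\imp(s\imp B),\\
P&=\dia\bigl(a\wedge\dia(u\wedge\dia a)\bigr),&
F&=\neg\bigl(s\wedge\Box\neg(s\wedge\Box E)\wedge\neg P\bigr).
\end{align*}

\begin{lemma}
$F$ has a countermodel with six worlds.
\end{lemma}

\begin{proof}
Let $R$ be the reflexive and transitive closure of
\[
1R2,\quad 2R3,\qquad 1R4,\quad 4R5,\quad 5R6,
\]
and let $\le$ consist of the identity, $2\le1$ and $3\le4$. Let $s$ be true at $1,2$, let $u$ be true at $3,4,6$, and let $a$ be true at $5$.

For (fc), note that $1$ sees everything that $2$ sees, and that $3$ sees only itself. For (bc), note that $2$ is seen only by $1,2$, and $3$ only by $1,2,3$. The worlds $1$ and $2$ have the future $1$, which sees $1$ and $4$, and the world $3$ has the future $4$.

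Since $3\le4$, $4R5$ and $5R6$, the formula $\Box(a\imp\Box\neg u)$ is false at $3$. So $B$ and $E$ are false at $2$, and $\Box E$ is false at $1$ and $2$. Hence $s\wedge\Box E$ is false everywhere. So is $P$, because $5$ is not a $u$-world and $6$ does not see $5$. Thus $F$ is false at $1$.
\end{proof}

\begin{proposition}
Every run of the algorithm on $F$ answers ``provable''. Moreover, $F$ has a proof with macro-rules in which the only loop rule used is the leaf loop.
\end{proposition}

\begin{proof}
All input implications are negations, and there are no disjunctions. So the non-axiomatic results of a saturation differ only in their outputs. In each of them, every label below the root $o$ has the input $\neg(s\wedge\Box E)$, as does $o$ itself. Each label with input $s$ has the output $\Box E$.

We show that every branch of the search that is not closed earlier contains the following sequence of layers, each lifted from the previous one.
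\[
\begin{array}{rlll}
&\text{lifted formula}&\text{at}&\text{effect}\\\hline
1&F&r&\text{the root }o\text{, with input }s\\
2&\Box E&o&\text{a child $z$ of $o$, with output }E\\
3&E&z&\text{saturation adds a child $x$ of $z$, with input }u\\
4&s\imp B&z&\text{$z$ gets the output }B\\
5&\Box(a\imp\Box\neg u)&x&\text{a child $w$ of }x\\
6&a\imp\Box\neg u&w&\text{$w$ gets the input }a\\
7&\Box\neg u&w&\text{a child $y$ of }w\\
8&\neg u&y&\text{$y$ gets the input }u\\
9&\Box E&z&\text{a child $z_2$ of $z$, with output }E\\
10&E&z_2&\text{saturation adds a child $x_2$ of $z_2$, with input }u\\
11&s\imp B&z_2&\text{$z_2$ gets the output }B
\end{array}
\]
Each lifted formula is an output of the previous layer and has no witness there. For row~5, this is because saturating $B$ at $z$ must add $\Box(a\imp\Box\neg u)$ at $x$, as the output $u$ would be axiomatic. The $\dia$-loop never applies, since $z$ and $z_2$ are proper futures when $\dia u$ is treated.

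None of the layers 1--10 is simulated. In layers 1--7, the output of the suricata is an output in no earlier layer. Layers 8--10 contain a label with input $a$ that sees a label with input $u$, and no layer before 8 does. In layers 9 and 10, the output of the suricata is not an output of the previous layers from 8 on.

Shrink does not apply, since the only two siblings, $x$ and $z_2$, are inequivalent. The triangle loop does not apply, since no label has two futures in one layer. The only suricata repetitions are those of layers $9,10,11$ with layers $2,3,4$, respectively. For these, the $\Box$-loop and the $\imp$-loop change nothing, because $z_2$ is a child of $z$. For layers 9 and 10 the leaf loop does not apply: the only earlier leaf is the suricata $z$, and the only new leaf equivalent to it is the suricata $z_2$.

In layer 11 the leaf loop does apply. Just after its lifting, layer 4 has the leaf $x$, with inputs $u$ and $\neg(s\wedge\Box E)$ and no output. The leaf $y$ of layer 11 has exactly the same formulas, and so has $x_2$. The suricata $z_2$ is equivalent to the suricata $z$ of layer 4, and the subtree $\{z,x\}$ of that layer embeds into $\{z_2,x_2\}$. Finally, $z_2$ is not on the path $x,w,y$. So $y$ is identified with $x$, and $\{x,w\}$ becomes a cluster.

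The next saturation closes every branch, since the output $P$ at $o$ is met by the path $w,x,w$. Until then there is always something to lift, so the algorithm never answers ``not provable''. Every branch closes after at most eleven rounds of lifting, and hence the answer is ``provable''. Performing only the listed liftings, the saturations and this leaf loop gives the stated proof.
\end{proof}

This completes the proof of Theorem~\ref{thm:counter}. The step that fails is \cite[Lemma~7.11]{GKMS}, which asserts an embedding of the earlier layer that sends $x$ to $y$. Such an embedding must send the suricata $z$ to $z_2$. But $z$ sees $x$, and $z_2$ does not see $y$. Repeating the derivation therefore extends the branch of $x_2$, and never lengthens the branch that was folded.

\section{The case of IK4}\label{sec:IK4}

The calculus and the macro-rules for $\IKf$ are obtained by dropping the reflexivity of $R$ \cite[Section~8]{GKMS}. Every proof in that calculus is a proof in $\lab$, and every $\IS$-model is an $\IKf$-model. So the lower bound for proofs of $F_n$ carries over, and $G_n$ is not a theorem of $\IKf$.

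For the remaining claims, weaken the definitions of displaying and realising so that $h(y)Rh(z)$ is required only for $y\ne z$. Call a run \emph{strict} if each of its $\ins{up}$, $\ins{down}$ and $\ins{under}$ steps, including those that justify jumps, involves two distinct nodes. For strict runs, the proof of Lemma~\ref{lem:derive} uses only edges of this kind and the edges $oRh(y)$. So that lemma and Corollary~\ref{cor:realise} hold for strict runs without reflexivity.

The runs exhibited in Lemma~\ref{lem:compare}(a), Lemma~\ref{lem:threshold}(a) and Section~\ref{sec:models} are all strict. Hence $F_n$ is a theorem of $\IKf$, with the same one-loop proof, and every $\IKf$-countermodel of $G_n$ contains the long chain. We therefore have:

\begin{theorem}
Theorems~\ref{thm:proofs} and~\ref{thm:models} hold for $\IKf$, with the same formulas.
\end{theorem}

\section{Conclusions}

We gave two limits that any corrected version of the procedure of~\cite{GKMS} must respect. If it returns countermodels, their layers must sometimes have doubly exponential height. If it returns cut-free labelled proofs, their depth has no elementary bound, even for formulas on which one loop keeps the height linear. Making each loop sound on its own does not help to keep the layers low, since some chains of non-elementary length admit no sound folding at all.

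We have not repaired the algorithm, and the arguments here give no upper bounds. In particular, they do not determine whether doubly exponential height always suffices for countermodels, or how much depth can be saved by cut.

\end{document}
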